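# Resolvability of the Probabilistic Easy Variational Causal Effect for Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf X$ be a vector of $n$ continuous treatments, and let $Y=\mathbf 1_E(\mathbf X)$ be a binary outcome. Faghihi and Saki defined the Probabilistic Easy Variational Causal Effect (PEACE) of $\mathbf X$ on $Y$, together with a discrete version in which each treatment takes finitely many, arbitrarily spaced, levels. We ask whether the levels can be chosen so that the discrete value converges to the continuous one. We give a necessary and sufficient condition, valid in every dimension for a class of sets that contains all piecewise analytic ones. For a monotone threshold outcome with $n\ge3$, suitable levels exist exactly when the treatments act additively on some scales. For $n=2$, they exist for every convex set and every polygon. However, they fail to exist for a smooth Jordan domain, and even for a polygon with one curved side. The positive results in the plane come from amenability, and the negative one comes from a spectral gap in $\mathrm{SL}_2(\mathbb R)$.

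## 1. Introduction

Many outcomes in causal problems are binary: a patient responds to a combination of doses or does not. The treatments are often continuous, but an experiment tries only finitely many levels of each. Hence, it matters whether a causal effect defined for continuous treatments can be recovered from a fine factorial design.

In [7], Faghihi and Saki measured the effect of $\mathbf X$ on $Y=g(\mathbf X)$ by the weighted total variation
$$\mathrm{PEACE}_d:=\sup\Big\{\int g\,\mathrm{div}(\varphi)\,dx:\ \varphi\in C^1_c,\ |\varphi|\le f^{2d}\Big\},$$
where $f$ is the density of $\mathbf X$ and $d\ge0$. For a product $P$ of finite sets of levels, they introduced a new discrete total variation. It leads to the formula [7, Proposition 6.1]
$$\mathrm{PEACE}^P_d=\sum_C\omega(C)\,|\Phi(C)|,$$
where $\Phi(C)$ is the vector of fluxes of $g$ through the cell $C$, and $\omega(C)$ is a probabilistic weight. They showed that the two notions are compatible when $g$ is continuously differentiable [7, Theorem 6.2].

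For $g=\mathbf 1_E$, the first quantity is a weighted perimeter of $E$, and the second is a local estimator of it. On rescalings of a fixed lattice, such estimators are known to be asymptotically biased for some sets. This was shown by Tajine and Daurat [14] in the plane, by Ziegel and Kiderlen [15] for $2\times2\times2$ configurations, and by Svane [13] in general. It is also known that adapting a triangulation to a discontinuity improves the approximation of the total variation [1, 2].

The grids of [7] lie between these two situations. Their spacings are arbitrary, but a level chosen to suit one part of the boundary of $E$ is shared by every other part with the same coordinate. This suggests a question that, to our knowledge, has not been asked:

> *For which sets $E$ can the levels be chosen so that $\mathrm{PEACE}^P_d\to\mathrm{PEACE}_d$?*

We call such sets *resolvable*. In Theorem 3.2, we characterize them by an approximate functional equation for the normal vector of $E$. It has the following consequences.

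1. For $n\ge3$, a monotone threshold outcome is resolvable if and only if it has the form $Y=\mathbf 1\{F_1(X_1)+\dots+F_n(X_n)\ge0\}$.
2. For $n=2$, all convex sets and all polygons are resolvable.
3. For $n=2$, some $C^\infty$ Jordan domains are not resolvable.

Our negative results concern the formula of [7]. Unlike those of [13, 14, 15], they hold uniformly over all fine product grids, including grids that are designed for $E$ and have unbounded aspect ratios.

The paper is arranged as follows. Section 2 fixes the setting and states the results that we quote. Section 3 contains the criterion. Sections 4 and 5 apply it to three or more treatments and to two treatments, respectively. Section 6 gives examples, and Section 7 concludes. Appendix A contains two lemmas on grids, and Appendices B and C contain the proofs of the results.

## 2. Preliminaries

### Binary Outcomes

Let $n\ge2$, and let $Q=I_1\times\dots\times I_n$ be a product of compact intervals. We assume that $\mathbf X$ takes values in $Q$ and that $f$ is continuous and positive there. We put $w=f^{2d}$. If there are covariates $\mathbf Z$, everything applies to each fixed value of $\mathbf Z$.

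Throughout, $g=\mathbf 1_E$, where $E\subseteq\mathbb R^n$ is the closure of an open set with Lipschitz boundary, and $\mathcal H^{n-1}(\mathrm{Bd}(E)\cap\mathrm{Bd}(Q))=0$. Let $\Sigma=\mathrm{Bd}(E)\cap\mathrm{Int}(Q)$, with surface measure $\sigma$ and inner unit normal $\nu$. Test fields are supported in $\mathrm{Int}(Q)$. The divergence theorem gives $\int g\,\mathrm{div}(\varphi)\,dx=-\int\varphi\cdot\nu\,d\sigma$, and hence
$$\mathrm{PEACE}_d=\int_\Sigma w\,d\sigma .$$
We write $\Sigma_{ij}=\{x\in\Sigma:\nu_i\nu_j\neq0\}$. By the area formula [8, §3.2], a subset of $\{\nu_j\ne0\}$ is $\sigma$-null if and only if its projection along $e_j$ is Lebesgue null.

We call $E$ *tame* if, for $\sigma$-almost every $x$, one of the following holds:

- $\nu(x)$ is parallel to a coordinate axis;
- $\Sigma$ is $C^1$ near $x$, and each component of $\nu$ that vanishes at $x$ vanishes near $x$.

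Sets with piecewise analytic boundary are tame, and so are planar sets with piecewise $C^1$ boundary.

### Grids and Fluxes

A *grid* is a product $P=P_1\times\dots\times P_n$ of partitions of the $I_i$, and $\|P\|$ is the largest diameter of its cells. We denote by $\Delta^P_i(t)$ the length of the interval of $P_i$ containing $t$. A cell $C$ has center $x_C$, volume $|C|$ and side lengths $\Delta_i(C)$. An edge is *cut* if $g$ takes different values at its ends.

Let $\mathrm{dif}^{(i)}(C)$ be the mean increment of $g$ over the $2^{n-1}$ edges of $C$ parallel to $e_i$. The flux vector of [7] has the components
$$\Phi_i(C)=\mathrm{dif}^{(i)}(C)\,|C|/\Delta_i(C).$$
We put $\theta(C)=\Phi(C)/|\Phi(C)|$, with $\theta(C)=0$ if $\Phi(C)=0$.

The weight $\omega(C)$ is the mean of $f(x)^df(x')^d$ over the edges $[x,x']$ of $C$. As in the passage to continuous variables in [7, Section 6], densities replace probabilities and the factor $4^d$ is omitted. We only use that $\omega(C)/w(x_C)\to1$ uniformly as $\|P\|\to0$.

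### Equivalence Relations

A Borel equivalence relation with countable classes on a standard measure space is *nonsingular* if the saturation of each null set is null. It is *hyperfinite* if, off an invariant null set, it is an increasing union of Borel equivalence relations with finite classes. We use two standard facts.

- The orbit relation of a nonsingular action of a countable amenable group is hyperfinite [5].
- Off an invariant null set, a nonsingular relation has a logarithmic Radon–Nikodym cocycle $\beta$ (see [6]). It satisfies $\beta(t,t'')=\beta(t,t')+\beta(t',t'')$. For each Borel partial bijection $T$ with graph in the relation, $e^{\beta(Tt,t)}$ is almost everywhere the Jacobian of $T$.

### Local Spectral Gap

The following is a special case of a theorem of Boutonnet, Ioana and Salehi Golsefidy [4, Theorem A and Remark 1.4].

**Theorem 2.1.** *Let $\Gamma_0\subseteq\mathrm{SL}_2(\mathbb Q)$ be a subgroup that is dense in $\mathrm{SL}_2(\mathbb R)$, and let $B\subseteq \mathrm{SL}_2(\mathbb R)$ be compact with nonempty interior. Then there are a finite set $S\subseteq\Gamma_0$ and $\kappa>0$ such that, with respect to Haar measure,*
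$$\|\xi\|_{L^2(B)}\le\kappa\sum_{\gamma\in S}\|\xi(\gamma\,\cdot)-\xi\|_{L^2(B)}$$
*for every $\xi\in L^2(\mathrm{SL}_2(\mathbb R))$ with $\int_B\xi=0$.*

## 3. A Criterion for Resolvability

First, we note that fine grids cannot underestimate PEACE in the limit.

**Proposition 3.1.** *For $\varphi\in C^1_c(\mathrm{Int}(Q),\mathbb R^n)$, we have*
$$\lim_{\|P\|\to0}\sum_C\varphi(x_C)\cdot\Phi(C)=\int_\Sigma\varphi\cdot\nu\,d\sigma. \tag{1}$$
*Consequently, $\liminf_{\|P\|\to0}\mathrm{PEACE}^P_d\ge\mathrm{PEACE}_d$.*

*Proof.* See Appendix C. ∎

In [7, Theorem 6.2], the limit in $P$ is taken before the supremum over $\varphi$. By (1), compatibility in that order persists for binary outcomes. However, the number obtained on an actual grid is $\mathrm{PEACE}^P_d$, in which the supremum is taken first.

We call a sequence of grids $P^k$ *consistent* if $\|P^k\|\to0$ and $\mathrm{PEACE}^{P^k}_d\to\mathrm{PEACE}_d$. We call $E$ *resolvable* if such a sequence exists. Otherwise, by Proposition 3.1, there is $\eta>0$ such that $\mathrm{PEACE}^P_d\ge\mathrm{PEACE}_d+\eta$ for every sufficiently fine grid.

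**Theorem 3.2.** *Consider the following condition on sequences of Borel functions $u^k_i:I_i\to\mathbb R$:*
$$u_i^k(x_i)-u_j^k(x_j)\ \longrightarrow\ \log\left|\frac{\nu_j(x)}{\nu_i(x)}\right|\quad\text{in }\sigma\text{-measure on }\Sigma_{ij},\ \text{ for all } i\ne j. \tag{2}$$

1. *If some functions satisfy (2), then $E$ is resolvable.*
2. *If $E$ is tame and $P^k$ is consistent, then $u^k_i=\log\Delta_i^{P^k}$ satisfy (2).*

*In particular, a tame set is resolvable if and only if (2) has a solution, and this does not depend on $f$ or $d$.*

*Proof.* See Appendix B. ∎

Part 2 has a causal reading. The number $|\nu_i|\Delta_i$ is the progress across the boundary made by raising treatment $i$ by one level. In a consistent design, this number is asymptotically the same for all treatments that matter at the given point.

## 4. Resolvability for Three or More Treatments

When at least three treatments matter, the approximate equation (2) becomes an exact one.

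**Theorem 4.1.** *Let $n\ge3$, and let $E$ be tame with $\nu_1\cdots\nu_n\ne0$ almost everywhere. Then $E$ is resolvable if and only if there are Borel functions $p_i:I_i\to(0,\infty)$ such that*
$$\frac{|\nu_1(x)|}{p_1(x_1)}=\dots=\frac{|\nu_n(x)|}{p_n(x_n)}\qquad\text{for }\sigma\text{-almost every }x. \tag{3}$$

*Proof.* See Appendix C. ∎

Equation (3) is a measurable form of the classical test for additive separability by marginal rates of substitution (compare [12]). This gives the following corollary.

**Corollary 4.2.** *Let $n\ge3$, $Q'=I_1\times\dots\times I_{n-1}$ and $E=\{x_n\ge\psi(x_1,\dots,x_{n-1})\}$. Assume that $\psi$ is $C^1$, that $\psi(Q')\subseteq\mathrm{Int}(I_n)$, and that no partial derivative of $\psi$ has a zero in $Q'$. Then $E$ is resolvable if and only if*
$$E\cap Q=\{x\in Q:F_1(x_1)+\dots+F_n(x_n)\ge0\}$$
*for some $F_i\in C^1(I_i,\mathbb R)$ with nowhere vanishing derivatives.*

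*Proof.* See Appendix C. ∎

Thus, an interaction that cannot be removed by rescaling the treatments separately causes a bias that no choice of levels removes.

## 5. Resolvability for Two Treatments

For $n=2$, equation (2) can be solved on any single monotone arc, so any obstruction is global. Up to a null set, $\Sigma_{12}$ is a countable union of graphs of bi-Lipschitz bijections $T_l$ between Borel subsets of $I_1$ and $I_2$, with Jacobians $|\nu_1/\nu_2|$ (see [8, 3.2.2]). These maps generate a nonsingular equivalence relation $\mathcal R_E$ on the disjoint union $I_1\sqcup I_2$. It links two levels when they are the coordinates of a boundary point. For convex curves, the underlying dynamics of horizontal and vertical chords goes back to John [10].

**Theorem 5.1.** *If $\mathcal R_E$ is hyperfinite, then $E$ is resolvable. In particular, every convex set and every polygon in the plane is resolvable.*

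*Proof.* See Appendix C. ∎

One curved side is enough to destroy this conclusion. Let
$$\gamma_0(t)=t,\qquad\gamma_1(t)=1-t,\qquad\gamma_2(t)=\frac t2,\qquad\gamma_3(t)=\frac t{1+t}.$$

**Theorem 5.2.** *Let $E\subseteq\mathbb R^2$ be tame, and assume that $\Sigma$ contains the eight arcs*
$$\{(2j+t,\ t):0<t<1\},\qquad\{(2j+t,\ 2+\gamma_j(t)):0<t<1\},\qquad j=0,1,2,3.$$
*Then $E$ is not resolvable.*

*Proof.* See Appendix C. ∎

**Remark 5.3.** Four of these arcs lie in the strip $0\le x_2\le1$, and four lie in the strip $2\le x_2\le3$. Join consecutive arcs in each strip by segments, and close up along $x_1=0$ and $x_1=7$. This gives a non-resolvable Jordan domain bounded by fifteen segments and one arc of a hyperbola. Joining the arcs smoothly instead gives one with $C^\infty$ boundary.

## 6. Examining Some Examples

### Removable and Non-Removable Interactions

Let $Q=[0,1]^2\times[-\frac12,4]$. The outcome $\mathbf 1\{X_3\ge X_1+X_2+X_1X_2\}$ is resolvable, since it is additive in the variables $\log(1+X_i)$.

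The outcome $\mathbf 1\{X_3\ge X_1+X_2+X_1^2X_2\}$ is not resolvable. Indeed, additivity would make
$$\frac{\partial_1\psi}{\partial_2\psi}=\frac{1+2x_1x_2}{1+x_1^2}$$
the product of a function of $x_1$ and a function of $x_2$. Its values at the four corners of $[0,1]^2$ exclude this.

### Ellipses and Ellipsoids

Let $E=\{x^TAx\le1\}\subseteq\mathrm{Int}(Q)$, where $A$ is symmetric and positive definite. For $n=2$, the set $E$ is always resolvable. For $n\ge3$, it is resolvable if and only if $A$ is diagonal.

If $A$ is diagonal, then (3) holds with $p_i(t)=A_{ii}|t|$ for $t\ne0$. Conversely, assume (3), and take a boundary point where $\nu_1$ is the only vanishing component of $\nu$. Near it, $\Sigma$ is a graph over a box in the variables other than $x_3$, and $|\nu_1/\nu_2|=p_1(x_1)/p_2(x_2)$ almost everywhere. By Fubini's theorem, $p_1$ and $1/p_2$ have continuous versions there. Hence, $\nu_1$ vanishes on a relatively open piece of $\Sigma\cap\{x_i=c\}$, for some $c$ and some $i\in\{1,2\}$.

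This piece affinely spans the hyperplane $\{x_i=c\}$, which therefore equals $\{(Ax)_1=0\}$. Since $A_{11}>0$, we get $i=1$ and $A_{1j}=0$ for $j\neq1$. The other rows are treated in the same way.

## 7. Conclusion

We characterized the tame binary outcomes whose PEACE can be recovered from the discrete formula of [7] by a choice of treatment levels. For monotone thresholds in three or more treatments, the only obstruction is a non-removable interaction. For two treatments, there is no local obstruction, but non-amenability of the relation linking the levels can produce a global one. Our arguments show that the bias of a non-resolvable set is bounded away from zero on fine grids. They do not compute its size.

## Appendix A. Some Results on Grids

The first lemma produces good grids. Its proof averages over shifts of a grid, as is done for lattices in [11, 13].

**Lemma A.1.** *Let $h_i:I_i\to(0,\infty)$ be continuous, and let $\varepsilon>0$. Let $Z$ be the set of $x\in\Sigma$ at which the ratio of two nonzero numbers among the $|\nu_j(x)|h_j(x_j)$ exceeds $1+\varepsilon$. Then*
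$$\liminf_{\|P\|\to0}\mathrm{PEACE}_d^P\le(1+3n^{3/2}\varepsilon)\,\mathrm{PEACE}_d+\sqrt n\,\|w\|_\infty\,\sigma(Z).$$

*Proof.* Extend each $h_i$ continuously by constants, choose $F_i$ with $F_i'=1/h_i$, and put $F(x)=(F_i(x_i))_i$. For $\delta>0$ and $\tau\in[0,1]^n$, partition $I_i$ at the points of $F_i^{-1}(\delta(\mathbb Z+\tau_i))$.

First, consider the cells meeting $\mathrm{Bd}(Q)$. Each has flux $O(\delta^{n-1})$, and only $O(\delta^{2-n})$ of them meet two faces of $Q$. Each of the others has a face in $\mathrm{Bd}(Q)$ of area comparable to $\delta^{n-1}$. If its flux is nonzero, this face lies within $O(\delta)$ of $\mathrm{Bd}(E)$. Since $\mathcal H^{n-1}(\mathrm{Bd}(E)\cap\mathrm{Bd}(Q))=0$, all these cells together contribute $o(1)$, uniformly in $\tau$.

The remaining cells have the form $C_s=F^{-1}(s+\delta[0,1]^n)$. Set $\theta(C_s)=0$ unless $C_s\subseteq\mathrm{Int}(Q)$. The mean over $\tau$ of their contribution is
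$$\delta^{-n}\int\omega(C_s)\sum_i\theta_i(C_s)\Phi_i(C_s)\,ds .$$
Almost every line parallel to $e_i$ meets $\Sigma$ in finitely many points, and $g$ jumps by $\mathrm{sgn}(\nu_i)$ at each of them. Write each edge increment in $\Phi_i$ as the sum of these jumps. If $x\in\Sigma$ lies on such an edge of $C_s$, then $s=F(x)-\delta y$, where $y$ lies on an edge of $[0,1]^n$ parallel to $e_i$. Let $\rho_i$ be the uniform probability measure on the union of these edges. By the area formula, the mean equals
$$\sum_i\int_\Sigma\nu_i(x)\int\omega(C)\,\theta_i(C)\prod_{j\ne i}\frac{\Delta_j(C)}{\delta h_j(x_j)}\,d\rho_i(y)\,d\sigma(x),\qquad C=C_{F(x)-\delta y}. \tag{4}$$

Fix a point $x$ where $\Sigma$ is differentiable and $\nu_i\neq0$, and put $\alpha_j=\nu_j(x)h_j(x_j)$. The vertex of $C$ indexed by $v\in\{0,1\}^n$ is
$$x+\delta\big(h_j(x_j)(v_j-y_j)\big)_j+o(\delta).$$
For $\rho_i$-almost every $y$, none of the numbers $\alpha\cdot(v-y)$ is zero. For small $\delta$, the value of $g$ at this vertex is then
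$$G_y(v)=\mathbf 1\{\alpha\cdot(v-y)>0\}.$$
Hence, $\theta(C)$ tends to the unit vector $\theta^*(x,y)$ in the direction of $(\mathrm{dif}^{(j)}G_y/h_j(x_j))_j$. This vector is nonzero, because $G_y$ is monotone in $v_i$ and the edge through $y$ is cut. By dominated convergence, (4) tends to $\int w\,\Theta\,d\sigma$, where
$$\Theta(x)=\sum_i\nu_i(x)\int\theta_i^*(x,y)\,d\rho_i(y)\le\sqrt n .$$

Now, let $x\notin Z$ and $J=\{j:\nu_j(x)\ne0\}$. After reflecting coordinates and multiplying $\alpha$ by a positive constant, we have $1\le\alpha_j\le1+\varepsilon$ for $j\in J$. Let $i\in J$, and let $y$ be in the support of $\rho_i$. Then $\alpha\cdot(v-y)$ is within $n\varepsilon$ of $\sum_{j\in J}(v_j-y_j)\in\mathbb Z-y_i$.

Thus, if $n\varepsilon<y_i<1-n\varepsilon$, then $G_y$ depends only on $\sum_{j\in J}v_j$. In this case, $\theta^*$ is supported on $J$ and is proportional to $(\nu_j/\alpha_j)_{j\in J}$, so $\theta_i^*\le(1+\varepsilon)\nu_i$. The other values of $y$ have measure at most $2n\varepsilon$. Therefore,
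$$\Theta(x)\le\sum_{i\in J}\nu_i\big((1+\varepsilon)\nu_i+2n\varepsilon\big)\le1+3n^{3/2}\varepsilon .$$
It remains to choose, for each $\delta$, a shift $\tau$ whose value is at most the mean. ∎

Two quantities appear in the second lemma: the side lengths of a cell, and its numbers of cut edges. In the language of voting games, these are the weights and the Banzhaf counts. In a single cell they can be proportional without the sides being equal, as for the weights $(3,1,1)$ with a suitable threshold. The lemma shows that this cannot happen throughout a grid.

**Lemma A.2.** *Let $\Lambda_1,\dots,\Lambda_n$ be increasing two-sided sequences of reals whose gaps have finitely many different lengths. Let $G:\prod_i\Lambda_i\to\{0,1\}$ satisfy $G(s)=1$ when $\sum s_i>0$, and $G(s)=0$ when $\sum s_i<0$. For a cell with side lengths $a_1,\dots,a_n$, let $c_i$ be the number of its edges parallel to $e_i$ that are cut by $G$. If $c_1/a_1=\dots=c_n/a_n$ in every cell, then all gaps of all the $\Lambda_i$ have the same length.*

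*Proof.* Note that $G$ is nondecreasing in each variable. Let $M$ be the largest gap length.

Fix a direction $m$ and one gap in each other direction. In the resulting column, $G$ is $0$ far below and $1$ far above. So some cell has $G=0$ on its lower face and a nonempty set $A$ of ones on its upper face. In this cell, $c_m=|A|$. For $i\ne m$, we have $c_i\le|A|$, with equality exactly when no edge parallel to $e_i$ has both ends in $A$. Hence, $a_m\ge a_i$ for all $i$. It follows that every $\Lambda_m$ has a gap of length $M$.

If all the chosen gaps have length $M$, then $a_m=M$ and $c_i=|A|$ for all $i$. Then $A$ contains no edge, and by monotonicity it consists of the top vertex alone. We have shown:

$(*)$ Any $n-1$ gaps of length $M$, in different directions, are sides of a cell with all sides $M$ in which $G=1$ only at the top vertex.

Let $[p_n-M,p_n]$ be any gap of length $M$ in $\Lambda_n$. By $(*)$ with $m=1$, it is a side of such a cell. Let $p$ be the top vertex of that cell. Since $G(p-Me_1)=0$, we have $\sum p_i\le M$.

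Assume that the next gap of $\Lambda_n$ has length $a<M$, and consider the next cell in the direction $e_n$. On its lower face, $G=1$ only at $p$. Put $q=p+ae_n$. A vertex of the upper face that is two or more steps below $q$ has coordinate sum at most $a-M<0$. Hence, the ones on the upper face are $q$ and the points $q-Me_i$, with $i$ in some set $S$. Thus, $c_n=|S|$.

- If $S=\emptyset$, then $c_n=0$ and $c_1=2$, a contradiction.
- If $i\in S$, then $c_i=1+(|S|-1)=c_n>0$. This forces $a=M$, again a contradiction.

Therefore, a gap of length $M$ is always followed by another one, and the same holds in each direction. Applying this to $1-G(-s)$ shows that it is also preceded by one. ∎

## Appendix B. Proof of Theorem 3.2

### Proof of Part 1

Let $\varepsilon>0$. A Borel function on $I_i$ can be approximated by continuous functions in measure, with respect to the image of $\sigma$ under $x\mapsto x_i$. Hence, (2) gives continuous functions $u_i$ for which the set $Z$ of Lemma A.1, with $h_i=e^{u_i}$, satisfies $\sigma(Z)<\varepsilon$. Letting $\varepsilon\to0$ in Lemma A.1 and using Proposition 3.1, we see that $E$ is resolvable. ∎

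### Proof of Part 2

Put
$$q^k_{ij}(x)=\frac{|\nu_i(x)|\,\Delta_i^{P^k}(x_i)}{|\nu_j(x)|\,\Delta_j^{P^k}(x_j)}.$$
We must show that $q^k_{ij}\to1$ in measure on $\Sigma_{ij}$. It is enough to do so near each point $x^0$ that satisfies the second alternative in the definition of tameness and for which $J=\{i:\nu_i(x^0)\ne0\}$ has at least two elements.

After reflecting coordinates, $E=\{H\ge0\}$ near $x^0$. Here, $H$ is $C^1$ and depends only on the variables in $J$, and $N=\nabla H/|\nabla H|$ satisfies $N_i\ge c>0$ for $i\in J$. Choose open boxes $V\Subset W\Subset U$ around $x^0$, with $\overline U$ inside this neighborhood and inside $\mathrm{Int}(Q)$.

**Step 1: the fluxes align with the normal.** For cells $C\subseteq U$ of $P^k$, define
$$D(C)=|\Phi(C)|-N(x_C)\cdot\Phi(C)=\tfrac12|\Phi(C)|\,|\theta(C)-N(x_C)|^2 .$$
We claim that
$$\sum_{C\subseteq U}D(C)\to0. \tag{5}$$
By consistency, $\sum_C|\Phi(C)|$ is bounded. Thus, along $P^k$, (1) extends to continuous fields with compact support.

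Given $\varepsilon>0$, choose such a field $\varphi_0$ with $|\varphi_0|\le1$ and $\int w\,\varphi_0\cdot\nu\,d\sigma\ge\mathrm{PEACE}_d-\varepsilon$. Let $\chi$ be a cutoff function that equals $1$ on $U$ and is supported in the above neighborhood. The field $\varphi=\chi N+(1-\chi)\varphi_0$ has the same two properties as $\varphi_0$. Hence,
$$\limsup_k\sum_{C\subseteq U}w(x_C)D(C)\le\lim_k\sum_Cw(x_C)\big(|\Phi(C)|-\varphi(x_C)\cdot\Phi(C)\big)\le\varepsilon,$$
which proves (5).

From now on, we use only (5). If $C=C_J\times C'\subseteq U$, then $\Phi(C)=|C'|\,(\Phi(C_J),0)$. So (5) also holds for the set and the grids in the variables of $J$, and the desired conclusion involves only these variables. Hence, we may assume that $J=\{1,\dots,n\}$, with $n\ge2$.

**Step 2: the ratios approach a finite set.** In $U$, the function $g$ is nondecreasing in each variable. Hence,
$$\Phi_i(C)=2^{1-n}c_i(C)\,|C|/\Delta_i(C), \tag{6}$$
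where $c_i(C)$ counts the cut edges parallel to $e_i$. If $\Sigma$ meets the interior of $C$, then $g$ is $1$ at the top vertex and $0$ at the bottom vertex, so some $c_i(C)\ge1$. Projecting $\Sigma\cap C$ along the longest side of $C$ gives
$$\sigma(C)\le\frac{|C|}{c\,\max_i\Delta_i(C)}\le\frac{2^{n-1}}c|\Phi(C)| .$$
Let $C_k(x)$ be the cell containing $x$. The last inequality, (5) and the uniform continuity of $N$ show that $\theta(C_k(x))\to\nu(x)$ in measure on $\Sigma\cap W$. Where all the $\theta_i$ are positive, (6) gives
$$q_{ij}^k=\frac{c_i}{c_j}\cdot\frac{\nu_i\theta_j}{\nu_j\theta_i}.$$

If $n=2$, each of the two increasing edge paths from the bottom vertex to the top vertex has exactly one cut edge. Thus $c_1+c_2=2$, so $c_1=c_2=1$ wherever both are positive. This finishes the proof for $n=2$.

Let $n\ge3$, and let $R$ be the finite set of quotients of integers between $1$ and $2^{n-1}$. There are $\varepsilon_k\to0$ and sets $Z_k\subseteq\Sigma\cap W$ with $\sigma(Z_k)\to0$ such that all the $q^k_{ij}$ are defined and within $\varepsilon_k$ of $R$ on $(\Sigma\cap W)\setminus Z_k$.

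**Step 3: choice of blow-up points.** The measures
$$\mu_k=\sigma|_{Z_k}+\sum_{C\subseteq U}D(C)\,\delta_{x_C}$$
have total masses $m_k\to0$. Put $\eta_k=\sqrt{m_k}+1/k$. We have $\sigma(B(x,r))=O(r^{n-1})$. Hence, by the Vitali covering lemma,
$$\mu_k(B(x,r))\le\eta_k\,r^{n-1}\qquad\text{for all }0<r\le1 \tag{7}$$
holds for all $x\in\Sigma$ outside a set of measure $O(m_k/\eta_k)=o(1)$.

Assume, for a contradiction, that $q^k_{12}$ does not tend to $1$ in measure on $\Sigma\cap V$. Along a subsequence, we can choose points $x^k\in(\Sigma\cap V)\setminus Z_k$ that satisfy (7) and for which $q^k_{12}(x^k)$ stays away from $1$. We pass to further subsequences freely, and assume that $x^k\to x^*$. Introduce the coordinates
$$s_i=\frac{\nu_i(x^k)(x_i-x_i^k)}{r_k},\qquad r_k=\nu_1(x^k)\,\Delta_1^{P^k}(x_1^k)\to0 .$$
In these coordinates, $\Sigma$ converges locally in $C^1$ to the hyperplane $\sum s_i=0$. The side lengths of $C_k(x^k)$ converge to numbers $\alpha_i\in R$, with $\alpha_1=1\ne\alpha_2$. By (7), every fixed bounded region in these coordinates has $\mu_k$-measure $o(r_k^{n-1})$.

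**Step 4: the limit grid.** Fix $i$, and choose $j\ne i$ and a third index $l$. Write the rescaled surface as a graph over the variables other than $s_l$, and let $s_j$ range over the $j$-th side of $C_k(x^k)$. In bounded regions, the rescaled area of $Z_k$ tends to zero. By Fubini's theorem, for each $T$ and all $s_i\in[-T,T]$ outside a set of measure $o(1)$, the rescaled grid interval containing $s_i$ has length within $o(1)$ of the finite set $\alpha_jR$.

Call a rescaled grid interval *long* if its length is at least $\frac12(\min R)^2$. In every bounded set, the lengths of the long intervals approach $\alpha_jR$, and the other intervals have total length $o(1)$. By a diagonal argument, the long intervals converge to the gaps of a two-sided sequence $\Lambda_i$, with gap lengths in $\alpha_jR$. The cell $C_k(x^k)$ converges to a cell of $\prod_i\Lambda_i$ with sides $\alpha_1,\dots,\alpha_n$.

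**Step 5: the limit outcome.** Let $p\in\prod_i\Lambda_i$. Each $p_i$ is the limit of the right end $p_i^{k,-}$ of a long interval, and of the left end $p_i^{k,+}$ of the next long interval. We claim that, for large $k$, the function $g$ takes a single value on the grid points $(p_i^{k,\pm})_i$.

Otherwise, along a subsequence, two of these points differ only in one coordinate $i$ and have different values. Then some cell $C$ has a cut edge parallel to $e_i$, its $i$-th side has rescaled length $o(1)$, and its other sides are long. By (6), $\Phi_i(C)$ is at least a fixed multiple of $r_k^{n-1}$, while $\Phi_j(C)=o(r_k^{n-1})$ for $j\ne i$. Since $N_i\le\sqrt{1-c^2}$, the defect $D(C)$ is at least a fixed multiple of $r_k^{n-1}$. This contradicts (7).

After another diagonal argument, this single value is eventually a constant $G(p)$, for every $p$. Clearly, $G(p)=1$ if $\sum p_i>0$, and $G(p)=0$ if $\sum p_i<0$.

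Each cell of $\prod_i\Lambda_i$, with sides $a_i$ and counts $c_i$, is the limit of cells $C$ of $P^k$ with the same counts. By (6), $r_k^{1-n}\Phi(C)$ tends to a positive multiple of $(c_i\nu_i(x^*)/a_i)_i$. Since $D(C)=o(r_k^{n-1})$, this vector is a nonnegative multiple of $\nu(x^*)$. Hence, $c_1/a_1=\dots=c_n/a_n$.

Lemma A.2 now gives $\alpha_1=\alpha_2$, a contradiction. The same argument applies to every pair $i\neq j$. ∎

## Appendix C. Proofs of Other Results

### Proof of Proposition 3.1

Fix $i$ and a column of cells $C_1,C_2,\dots$ in the direction $e_i$. Let its base have area $b$ and center $x'$. Let $t_m$ be the $i$-th coordinate of the center of $C_m$, and let $\bar g_m$ be the mean of $g$ over the vertices of the upper face of $C_m$. For fine $P$, the field $\varphi$ vanishes on the first and last cells. Summation by parts gives
$$\sum_m\varphi_i(x_{C_m})\Phi_i(C_m)=-b\sum_m\bar g_m\int_{t_m}^{t_{m+1}}\partial_i\varphi_i(t,x')\,dt .$$
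The sum over all columns is the integral over $Q$ of a uniformly bounded function. As $\|P\|\to0$, this function tends to $-g\,\partial_i\varphi_i$ off the null set $\mathrm{Bd}(E)$. This proves (1).

If $|\varphi|\le w$, the sum in (1) is at most $(1+o(1))\,\mathrm{PEACE}_d^P$. Taking the supremum over $\varphi$ gives the second assertion. ∎

### Proof of Theorem 4.1

If (3) holds, then $u_i^k=-\log p_i$ satisfy (2).

Conversely, let $E$ be resolvable. By Theorem 3.2, there is a solution of (2), and along a subsequence the convergence holds almost everywhere. Regard $u^k$ as one function on $L=I_1\sqcup\dots\sqcup I_n$. Write $t\sim t'$ if $u^k(t)-u^k(t')$ has a finite limit. This is a Borel equivalence relation, and for $\sigma$-almost every $x$ the levels $x_1,\dots,x_n$ lie in one class.

Let $L_0$ be the set of levels whose classes are Lebesgue null. By Fubini's theorem, the set
$$\{(t,t')\in I_1\times I_2:t\in L_0,\ t\sim t'\}$$
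is null. Since $\nu_3\ne0$ almost everywhere, it follows that $x_1\notin L_0$ for $\sigma$-almost every $x$.

There are only countably many classes of positive measure. Choose a point $t_0$ in each, and put $u(t)=\lim_k(u^k(t)-u^k(t_0))$ on that class. Put $u=0$ on $L_0$. Then $u(x_i)-u(x_j)=\log|\nu_j/\nu_i|$ almost everywhere. Hence, (3) holds with $p_i=e^{-u}|_{I_i}$. ∎

### Proof of Corollary 4.2

The set $E$ satisfies the hypotheses of Theorem 4.1. If it has the stated form, then (3) holds with $p_i=|F_i'|$.

Conversely, assume (3). After reflections, all the $\partial_i\psi$ are positive, and
$$\partial_i\psi/\partial_j\psi=p_i(x_i)/p_j(x_j)\qquad\text{almost everywhere in }Q',\quad i,j<n .$$
Fix all variables except $x_i$ at typical values. Since $n-1\ge2$, this shows that $p_i$ agrees almost everywhere with a positive continuous function. With these versions, the identity holds on all of $Q'$.

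For $i<n$, choose $F_i$ with $F_i'=-p_i$. In the variables $s_i=-F_i(x_i)$, the domain is still a box, and all partial derivatives of $\psi$ are equal and positive. The sections of a box by hyperplanes are convex. Hence, $\psi=\Psi(s_1+\dots+s_{n-1})$, and restriction to the main diagonal shows that $\Psi$ is $C^1$ with $\Psi'>0$.

Let $F_n$ be a $C^1$ extension of $\Psi^{-1}$ to $I_n$ with positive derivative. Then $x_n\ge\psi$ if and only if $\sum_iF_i(x_i)\ge0$. ∎

### Proof of Theorem 5.1

We use the standard approximation of a cocycle of a hyperfinite relation by coboundaries (compare [6]). Write $\mathcal R_E$ as an increasing union of Borel relations $\mathcal R_k$ with finite classes. Let $\pi_k(t)$ be the least element of the $\mathcal R_k$-class of $t$, where $I_1$ and $I_2$ are placed disjointly in $\mathbb R$. Put $u^k(t)=\beta(t,\pi_k(t))$.

For almost every $x\in\Sigma_{12}$ and all large $k$, we have $\pi_k(x_1)=\pi_k(x_2)$. Hence,
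$$u^k(x_1)-u^k(x_2)=\beta(x_1,x_2)=\log|\nu_2(x)/\nu_1(x)| .$$
Thus (2) holds, and $E$ is resolvable by Part 1 of Theorem 3.2, which does not require tameness.

If $E$ is a polygon, the maps $T_l$ can be taken to be restrictions of finitely many affine bijections of $\mathbb R$. These generate a countable solvable group, which is amenable. Its orbit relation is hyperfinite and contains $\mathcal R_E$. Intersecting the finite subrelations with $\mathcal R_E$ shows that $\mathcal R_E$ is hyperfinite.

If $E$ is convex, let $S\subseteq\Sigma_{12}$ be the union of the graphs of the $T_l$. A horizontal or vertical line through a point of $S$ meets the interior of $E$, so it contains at most two points of $S$. Exchanging these points, or fixing the point if there is only one, defines two nonsingular involutions of $S$. They give an action of the infinite dihedral group, which is amenable.

To each level that is a coordinate of a point of $S$, assign one such point in a Borel way. This map is at most two-to-one, and preimages of null sets are null. Two such levels are $\mathcal R_E$-equivalent exactly when their points lie in the same orbit, and all other levels form singleton classes. Pulling back finite subrelations shows that $\mathcal R_E$ is hyperfinite. ∎

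### Proof of Theorem 5.2

The use of Möbius maps of an interval as expanders goes back to Bourgain and Yehudayoff [3]. The connection between spectral gaps and limits of coboundaries is studied in [9].

Assume that $E$ is resolvable. By Theorem 3.2, condition (2) holds almost everywhere along a subsequence. On the eight arcs, it says that for almost every $t\in(0,1)$,
$$u_1^k(2j+t)-u_2^k(t)\to0,\qquad u_1^k(2j+t)-u_2^k(2+\gamma_j(t))\to-\log|\gamma_j'(t)| .$$
Let $v_k$ be the $1$-periodic function that equals $-u_2^k$ on $(0,1)$. Subtract the two relations, and use the case $j=0$ to remove the shift by $2$. We obtain
$$v_k(\gamma t)-v_k(t)+\log|\gamma'(t)|\to0 \tag{8}$$
for $\gamma=\gamma_1,\gamma_2,\gamma_3$ and almost every $t\in(0,1)$.

**Step 1: extension to a dense group.** Let $\Gamma$ be the countable group of Möbius maps generated by $t+1$, $-t$, $t/2$ and $1/t$. It contains the $\gamma_j$. Remove from $\mathbb R\cup\{\infty\}$ a $\Gamma$-invariant null set containing $\mathbb Q\cup\{\infty\}$, the fixed points of the nontrivial elements of $\Gamma$, and the exceptional points in (8).

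On the remaining set, write $t\approx\gamma t$ if (8) holds for this $\gamma\in\Gamma$ at $t$. The action is free there, so this is well defined. By the chain rule, it is an equivalence relation. We check the four generators.

- By periodicity, $t\approx t+1$.
- Using $\gamma_1$ and periodicity, $t\approx-t$.
- Write $t/2=m\pm r$, with $m\in\mathbb Z$ and $0<r<\frac12$. Using $\gamma_2$, we get $t/2\approx r\approx2r\approx t$.
- For $t>1$, the map $\gamma_3$ gives $1/t\approx1/(t+1)$. If $r$ is the fractional part of $t$, it follows that
$$\frac1t\approx\frac1{1+r}\approx\frac r{1+r}\approx r\approx t .$$
By symmetry and $t\approx-t$, we get $1/t\approx t$ for all $t$.

Hence, (8) holds for every $\gamma\in\Gamma$ and almost every real $t$.

Let $\Gamma_0$ be the group of matrices in $\mathrm{SL}_2(\mathbb Q)$ whose Möbius maps belong to $\Gamma$. It contains all upper and lower unipotent matrices with dyadic rational entries. Therefore, it is dense in $\mathrm{SL}_2(\mathbb R)$.

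**Step 2: contradiction with the spectral gap.** View $A\in\mathrm{SL}_2(\mathbb R)$ as a Möbius map, and define almost everywhere
$$\xi_k(A)=\exp\Big(\mathrm i\big(v_k(A(0))+\log A'(0)\big)\Big).$$
By (8) and the chain rule, $\xi_k(\gamma A)-\xi_k(A)\to0$ for every $\gamma\in\Gamma_0$ and almost every $A$.

Let $B$ consist of the matrices
$$A=\begin{pmatrix}1&t\\0&1\end{pmatrix}\begin{pmatrix}e^{s/2}&0\\0&e^{-s/2}\end{pmatrix}\begin{pmatrix}1&0\\r&1\end{pmatrix},\qquad t,r\in[0,1],\quad s\in[0,2\pi].$$
In these coordinates, $A(0)=t$, $A'(0)=e^s$, and Haar measure is $e^{-s}\,dt\,ds\,dr$. Hence, the mean $\bar\xi_k$ of $\xi_k$ over $B$ satisfies
$$|\bar\xi_k|\le\frac{\big|\int_0^{2\pi}e^{(\mathrm i-1)s}\,ds\big|}{\int_0^{2\pi}e^{-s}\,ds}=\frac1{\sqrt2}.$$
Since $|\xi_k|=1$, it follows that $\|\xi_k-\bar\xi_k\|^2_{L^2(B)}\ge|B|/2$.

On the other hand, apply Theorem 2.1 to $\xi_k-\bar\xi_k$, multiplied by the indicator function of $B\cup\bigcup_{\gamma\in S}\gamma B$. By dominated convergence,
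$$\|\xi_k-\bar\xi_k\|_{L^2(B)}\le\kappa\sum_{\gamma\in S}\|\xi_k(\gamma\,\cdot)-\xi_k\|_{L^2(B)}\to0 .$$
This contradiction shows that $E$ is not resolvable. ∎
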